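\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined]{algorithm2e}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newcommand{\md}[1]{\mathsf{#1}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title{How Many Social Learning Iterations Are Enough? Undecidability in Multi-agent Reinforcement Learning with Almost Perfect State Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Social learning lets a network estimate a hidden global state before each decision, with an error that decays exponentially in the number $T$ of iterations. This study asks how large $T$ must be for the team to do almost as well as under full observation, and shows that in general no algorithm can tell. We first consider the long-run average reward, with sensors that report either the exact state or nothing. If messages are lost with any positive probability, it is undecidable whether the optimal reward tends to $1$ as $T$ grows or equals $0$ for every $T$, even when arbitrary messages are allowed. When a sufficient $T$ exists, it obeys no computable bound, and for any fixed $T$ the optimal reward cannot be approximated. The same holds over reliable links, on every incomplete graph, for agents that act on their social learning beliefs. In contrast, a short agreement phase over reliable links makes the limiting reward computable and attains it within $\varepsilon$ for an explicit $T$. Finally, for discounted rewards and Gaussian likelihoods, the leading constant of the $T$ required by belief-based policies cannot be computed within any fixed factor.
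\end{abstract}

\section{Introduction}
\label{sec:intro}
When several agents control a system that none of them observes completely, a natural plan is to estimate the global state first and to act afterwards. Zhaikhan and Sayed \cite{ZS} carry out this plan for the off-policy actor-critic algorithm of \cite{Suttle}. Before each decision the agents run $T$ iterations of social learning, and each of them then uses its belief in place of the state. The accuracy prescribed by their analysis tightens with the horizon, so that $T$ must grow as well. This leaves a basic question of design. Can a fixed $T$ make partial observability harmless for all time, and how large must it be?

There are reasons to expect a simple answer. A team whose members all see the state faces an ordinary Markov decision process (MDP). A team that shares its observations faces a single-agent partially observable MDP (POMDP). Such problems are undecidable in general, but they become tractable, or at least decidable, when the sensors are good. Social learning brings the network exponentially close both to full observation and to full sharing.

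We show that being close is not enough. Our main model has the most benign sensors we could choose: each observation is either the exact state or empty, and an agent is therefore never misled. We obtain four results.
\begin{enumerate}
\item If links can lose messages, it is undecidable whether any $T$ is sufficient, whatever the agents send to each other. When a sufficient $T$ exists, the least one can exceed any computable function of the size of the model. Over reliable links, the same is true of policies based on the beliefs of \cite{ZS}, on every incomplete graph.
\item In both cases and for every fixed $T$, it is undecidable whether a goal can be reached with probability $1$ or only with probability at most $\varepsilon$.
\item Over reliable links, let the agents ignore their sensors during the last few iterations. The best reward attainable by any protocol, with any $T$, is then computable, and this scheme comes within $\varepsilon$ of it for an explicit $T$.
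\item For discounted rewards, Gaussian likelihoods and belief-based policies, the coefficient of $\ln(1/\varepsilon)$ in the required $T$ is not computable, even approximately.
\end{enumerate}
The obstacle is thus not the size of the estimation error. It is that the agents cannot be sure of holding the same estimate.

Section \ref{sec:art} reviews earlier work, and Section \ref{sec:model} defines the model. Section \ref{sec:alg} describes social learning and the agreement scheme. The results are stated in Section \ref{sec:theory} and discussed in Section \ref{sec:disc}, and Section \ref{sec:conc} concludes. All proofs are in the appendices.

\section{State of the art}
\label{sec:art}
\subsection{Social learning in reinforcement learning}
Belief sharing in the style of \cite{Lalitha} has been applied to policy evaluation with a known model \cite{Kayaalp}, to actor-critic learning with an inner loop \cite{ZS}, and to learning on one time scale when the state changes slowly \cite{ZKS}. These works give sufficient conditions for particular algorithms. We study what the best policy can achieve with a given $T$, so that our negative results apply to learning algorithms of every kind.

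\subsection{Observability assumptions}
Finite-horizon decentralized POMDPs (Dec-POMDPs) are NEXP-complete \cite{Bernstein}, and infinite-horizon POMDPs are undecidable \cite{Madani}. Both reductions hide the state for a long time. If every agent sees the state, the problem is in P \cite{Pynadath}. For one agent, informative sensors allow finite-horizon planning in quasi-polynomial time \cite{GMR,Dobson}. A POMDP is called \emph{revealing} if every transition discloses the new state with positive probability. For this class, almost-sure objectives are decidable \cite{Belly} and optimal reachability probabilities can be approximated \cite{Asadi}. Theorem \ref{thm:fixed} shows that both statements fail for two agents, even if each sees the state with probability arbitrarily close to $1$.

\subsection{Information sharing}
Reliable sharing of histories reduces a team problem to a POMDP \cite{Nayyar}. Together with observability and further structure, it leads to quasi-polynomial algorithms \cite{LiuZhang}. Our results hold when the agents are free to transmit their entire histories many times per step, provided that each transmission can fail.

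\subsection{Distributed synthesis and common knowledge}
Games in which a team receives private inputs from an adversary are undecidable \cite{PR,Pnueli}. The closest result to ours is that of B\'erard \emph{et al.} \cite{Berard}, who show that this persists with unbounded messages when an adversary can cut the link. These arguments rely on private inputs that keep arriving while the agents are disconnected. Our model has no such inputs. Faults are random and transient, and agents that lose their sensors and links are simply blind, in which case their safety problem is decidable.

We use the idea of \cite{PR} that two agents can be made to recite consecutive configurations of a machine. We combine it with the chain argument for the coordinated attack problem and the electronic mail game \cite{HM,Rubinstein}. The new ingredients are that the computation is stored in contingency plans, and that every shortcut can be charged to a sufficiently probable failure. Theorem \ref{thm:agree} adapts the end components of \cite{deAlfaro}. Theorem \ref{thm:gauss} combines consensus games \cite{Berwanger} with reconfiguration of words by single-letter changes \cite{Wrochna}.

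\section{Model Setting}
\label{sec:model}
A \emph{model} consists of a set $\mathcal S$ of $S$ states, an initial state $s_0$, finite action sets for $K\ge2$ agents, transition probabilities $\mathcal P(s'|s,a)$, and a team reward $r(s,a)\in[0,1]$. Here $a$ is the joint action, and all data are rational. Step $n$ consists of $T$ \emph{iterations}, during which the state $s_n$ does not change. In each iteration, every agent draws an observation and then sends a message to each neighbor. After the last iteration the agents act.

\begin{assumption}[\textbf{Network}]
\label{as:net}
The communication graph is undirected and connected, with $E$ edges and diameter $D$. The matrix $C=[c_{\ell k}]$ is doubly stochastic, and $c_{\ell k}>0$ exactly when $\ell=k$ or $\ell$ is a neighbor of $k$. Each message is lost independently with probability $\delta\in[0,1)$. The sender is not notified, and acknowledgments are messages like any other. \QEDA
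\end{assumption}

\begin{assumption}[\textbf{Likelihood function}]
\label{as:lik}
Independently for each agent and iteration, the sensor \emph{fires} with probability $\alpha\in(0,1)$. It then reports $s_n$, and otherwise it reports nothing. \QEDA
\end{assumption}

An example is a radar with missed detections and no false alarms. The \emph{pattern} $\omega_n$ of step $n$ lists the sensors that fire and the messages that arrive in each iteration. Patterns are independent of each other and of the randomness in the transitions. Every possible pattern has probability at least $\theta^T$, where
\begin{equation}
\theta\triangleq\min(\alpha,1-\alpha)^K\,\min(\delta,1-\delta)^{2E}
\end{equation}
and the second factor is omitted if $\delta=0$. The \emph{blackout} $\omega^\circ$ is the pattern in which no sensor fires and, if $\delta>0$, no message arrives.

In a \emph{general policy}, the messages and actions of an agent are arbitrary functions of the time and of all observations and messages it has received. In a \emph{belief policy}, the messages are those of social learning (Section \ref{sec:est}), and an agent's action is any function of the sequence of beliefs with which it has ended the steps so far. Policies may depend on the model and may use shared randomness. Rewards are not counted as observations. The value of a policy is
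\begin{equation}
J\triangleq\liminf_{N\to\infty}\frac1N\,\mathbb E\sum_{n=0}^{N-1}r(s_n,a_n).
\end{equation}
All results also hold with $\limsup$. We write $J_{\rm full}$ for the optimal value when every agent always sees the state. The negative results concern the following two situations.

\begin{assumption}[\textbf{No guaranteed agreement}]
\label{as:no}
One of the following holds.
\begin{enumerate}
\item[(a)] $\delta>0$, and all general policies are allowed.
\item[(b)] $\delta=0$, the graph is not complete, and only belief policies are allowed. We number the agents so that $1$ and $2$ are not neighbors.
\end{enumerate}
The supremum of $J$ over the allowed policies is denoted by $J^\star(T)$. \QEDA
\end{assumption}

\section{Social Learning with Agreement for Dec-POMDP}
\label{sec:alg}
\subsection{State estimation}
\label{sec:est}
Let $\delta=0$. As in \cite{ZS}, agent $k$ begins each step with a uniform belief $\mu_{k,0}$. For $t=1,\dots,T$, it uses its observation $\xi_{k,t}$ and its likelihood $L_k$ to compute
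\begin{align}
\text{Adapt:}\quad&\psi_{k,t}(s)\propto L_k(\xi_{k,t}|s)\,\mu_{k,t-1}(s),\label{eq:adapt}\\
\text{Combine:}\quad&\mu_{k,t}(s)\propto\prod_{\ell:\,c_{\ell k}>0}\psi_{\ell,t}(s)^{c_{\ell k}}.\label{eq:combine}
\end{align}
Under Assumption \ref{as:lik}, every belief is either uniform or concentrated on the true state, and a concentrated belief spreads by one hop per iteration. We say that an agent \emph{has an estimate} if it knows the state in this way at the end of the step.

A late detection reaches some agents and not others. This is avoided by skipping \eqref{eq:adapt} in the last $D$ iterations. With this \emph{agreement phase}, either all agents have an estimate or none has, and the latter occurs with probability
\begin{equation}
p\triangleq(1-\alpha)^{K(T-D)}.\label{eq:p}
\end{equation}

\subsection{Acting without an estimate}
Arbitrarily long runs of steps without an estimate will eventually occur, so the team needs an open-loop plan at all times. Let $\mathcal X\subseteq\mathcal S$ and $s\in\mathcal X$. An infinite sequence of joint actions is \emph{$\mathcal X$-safe from $s$} if, when played from $s$, it keeps the state in $\mathcal X$ with probability one. Let $\mathcal A_{\mathcal X}(s)$ be the set of first actions of such sequences.

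We call $\mathcal X$ a \emph{safe class} if these sets are nonempty and the MDP on $\mathcal X$ with action sets $\mathcal A_{\mathcal X}(s)$ is communicating. Let $g(\mathcal X)$ be the optimal average reward of this MDP. Let $g(s)$ be the largest $g(\mathcal X)$ over safe classes containing $s$, or $0$ if there is none. Finally, let
\begin{equation}
U(s)\triangleq\sup\mathbb E_s\,g(s_{\rm stop}),\qquad J_\infty\triangleq U(s_0),\label{eq:U}
\end{equation}
where the supremum is over fully observed policies and stopping times, and never stopping pays $0$. The sets $\mathcal A_{\mathcal X}(s)$ are found by searching for infinite paths in the finite graph whose nodes are the subsets of $\mathcal X$. Then $g$ and $U$ are found by linear programming. Hence $J_\infty$ is a computable rational number. The resulting scheme is listed in Algorithm \ref{alg}.

\begin{algorithm}[t]
\small
\caption{Social learning with agreement}
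\label{alg}
In every step, run \eqref{eq:adapt}--\eqref{eq:combine} for $T-D$ iterations, and then \eqref{eq:combine} alone for $D$ iterations\;
\textbf{Stage 1.} Follow an optimal stationary rule for \eqref{eq:U} until it stops, say at $s$. Select a safe class $\mathcal X\ni s$ with $g(\mathcal X)=g(s)$. If an estimate is missing in this stage, or if no such class exists, act arbitrarily from then on\;
\textbf{Stage 2.} \For{each step, starting with the stopping step}{
\If{the state $s$ is known}{let $w$ be an $\mathcal X$-safe sequence from $s$ whose first action attains the maximum in the average-reward Bellman equation of $\mathcal X$\;}
Play the first joint action of $w$ and delete it from $w$\;
}
All agents break ties in the same way\;
\end{algorithm}

\section{Theoretical guarantees}
\label{sec:theory}
For a Turing machine $M$ started on the empty tape, Appendix \ref{app:A} defines a number $\tau_M\in\{1,2,\dots,\infty\}$. It is finite exactly when $M$ halts, and it is at least the running time of $M$.

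\begin{theorem}[\textbf{Number of iterations}]
\label{thm:main}
From $M$ one can compute a model with transition probabilities in $\{0,\frac12\}$, rewards in $\{0,1\}$ and $J_{\rm full}=1$, in which only agents $1$ and $2$ have more than one action, with the following property. Under Assumptions \ref{as:net}--\ref{as:no}, for every $T\ge1$,
\begin{equation}
\left(1-(1-\alpha)^T\right)^{6\tau_M+12}\le J^\star(T)\le\frac{2}{\theta^T\tau_M}.\label{eq:main}
\end{equation}
Thus $J^\star(T)\to1$ if $M$ halts, and $J^\star(T)=0$ for all $T$ if it does not. \QEDA
\end{theorem}

The model does not depend on the graph, $\alpha$, $\delta$ or $T$. By \eqref{eq:main}, the number of iterations needed to collect half of the fully observed reward is of order $\log\tau_M$. This has the following consequence.

\begin{cor}[\textbf{No computable bound}]
\label{cor}
Fix a network and sensors that satisfy Assumptions \ref{as:net}--\ref{as:no}. For every computable function $\varphi$ of the model, there is a model with $\lim_TJ^\star(T)=J_{\rm full}=1$ and $J^\star(T)<\frac12$ for all $T\le\varphi$. \QEDA
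\end{cor}

One might instead fix $T$ in advance and ask for the best that can be done with it. This is also impossible.

\begin{theorem}[\textbf{Fixed accuracy}]
\label{thm:fixed}
Under Assumptions \ref{as:net}--\ref{as:no}, fix $T\ge1$ and $\varepsilon\in(0,1)$. From $M$ one can compute a model with $J_{\rm full}=1$, in which $J$ is the probability of reaching an absorbing goal, such that
\begin{equation}
J^\star(T)=1\ \text{ if $M$ halts},\qquad J^\star(T)\le\varepsilon\ \text{ otherwise.}
\end{equation}
In the first case a finite-memory policy is optimal, but no policy reaches the goal by time $\tau_M$ with probability above $\varepsilon$. \QEDA
\end{theorem}

Both theorems remain true if the agents also observe the rewards. By the last statement, no learning algorithm can have a computable finite-time guarantee against the optimal policy on this class of models. In case (a), the policy that proves the lower bounds needs no messages. The theorems therefore also cover the classical Dec-POMDP without communication in which each of two agents independently sees the state with probability $\alpha$, for every $\alpha\in(0,1)$.

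The picture changes when agreement is available.

\begin{theorem}[\textbf{$\boldsymbol\varepsilon$-optimality with agreement}]
\label{thm:agree}
Let Assumptions \ref{as:net}--\ref{as:lik} hold. In every model, for every $T$ and $\delta$, every general policy satisfies $J\le J_\infty$. If $\delta=0$, Algorithm \ref{alg} achieves $J\ge J_\infty-\varepsilon$ whenever $\varepsilon\in(0,1)$ and
\begin{equation}
T\ge D+\frac{1}{K\alpha}\left(S\ln\frac1\eta+\ln\frac{3S}{\varepsilon}\right),\label{eq:T}
\end{equation}
where $\eta$ is the smallest positive transition probability. \QEDA
\end{theorem}

Over reliable links, the fully observed reward can therefore be approached exactly when $J_\infty=J_{\rm full}$. This condition is decidable, and \eqref{eq:T} then gives a number of iterations that does not depend on the horizon.

The setting of \cite{ZS} has discounted rewards and likelihoods with finite divergences. For a fixed discount factor and identifiable states, a union bound shows that $O(\ln(1/\varepsilon))$ iterations suffice. The last result shows that the constant in this estimate cannot be determined. Let $e_s\in\mathbb R^S$ be the basis vector of state $s$.

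\begin{theorem}[\textbf{Gaussian likelihoods}]
\label{thm:gauss}
Let Assumptions \ref{as:net} and \ref{as:no}(b) hold, and let the observations be independent given the state, with $L_k(\cdot|s)=\mathcal N(e_s,I)$. Fix a discount factor $\gamma\in(0,1)$ and an integer $B\ge2$. Let $T(\varepsilon)$ be the least $T$ for which the optimal discounted return of belief policies is within $\varepsilon$ of the fully observed optimum. From $M$ one can compute a model such that
\begin{align}
\lim_{\varepsilon\to0}\frac{T(\varepsilon)}{\ln(1/\varepsilon)}&=\frac4K&&\text{if $M$ halts},\\
\limsup_{\varepsilon\to0}\frac{T(\varepsilon)}{\ln(1/\varepsilon)}&\le\frac4{BK}&&\text{otherwise.}
\end{align}
\QEDA
\end{theorem}

\section{Discussions}
\label{sec:disc}
\subsection{Where the computation is stored}
The model of Theorem \ref{thm:main} has finitely many states, and they are visible almost all the time. The unbounded memory lies in what each agent \emph{would} do if it lost track of the state.

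The two agents take turns confirming that they see the state. An agent that cannot confirm must recite a word, and its partner must recite the successor of that word under a cellular automaton. An agent that goes blind at turn $t+1$ may not know whether its partner went blind at turn $t$. Its word must then serve both as a successor and as a fresh start. In this way the plans for consecutive turns form a computation, although at most two of them are ever played in a period. A reward can be claimed safely only after this computation has halted.

With agreement, a partner knows whether the other had an estimate, and the chain breaks. Indeed, $J_\infty=1$ for every $M$ (see the end of Appendix \ref{app:A}). If $M$ does not halt, the supremum of the reward over all $T$ and all general policies is therefore $1$ at $\delta=0$ and $0$ at every $\delta>0$.

\subsection{Scope of the results}
Theorems \ref{thm:main}--\ref{thm:agree} assume sensors without false alarms, and the first two use an irreversible failure. They make no claim about ergodic models. Theorem \ref{thm:gauss} allows false alarms, but it concerns belief policies only. None of the results contradicts a sufficient condition in which $T$ grows with the horizon, such as that of \cite{ZS}. They show that such conditions cannot be made both sharp and computable in general.

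\section{Conclusion}
\label{sec:conc}
Accurate state estimates do not make decentralized control decidable, even with unlimited messages over almost reliable links. For detection sensors, it is undecidable whether some number of iterations recovers the fully observed reward. An agreement phase over reliable links replaces this by an explicit formula. It remains open whether the constant in Theorem \ref{thm:gauss} becomes computable under agreement, and which natural classes of dynamics remain decidable over lossy links.

\appendices
\section{Proofs of Theorems \ref{thm:main} and \ref{thm:fixed}}
\label{app:A}
Put $q\triangleq\theta^T$. A randomized policy is a mixture of deterministic ones, and our upper bounds on finite-horizon expectations are uniform over policies. It is therefore enough to treat deterministic policies.

\subsection{Intermediate results}
The \emph{view} of an agent in a step is what its policy receives during that step. This means its observations and incoming messages in case (a), and its final belief in case (b). In a blackout, the view depends neither on the past nor on the state.

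\begin{lemma}
\label{lem:chain}
Fix the policy, the past and the current state. Every possible pattern is joined to $\omega^\circ$ by a finite sequence of possible patterns in which any two consecutive ones give the same view to agent $1$ or to agent $2$. \QEDA
\end{lemma}
\begin{proof}
In case (a), order the firings and deliveries by time, with simultaneous ones in any order, and cancel the last one. No message sent after this event is delivered. The cancellation therefore changes only the view of the agent at which the event occurred. Repeat until no event is left.

In case (b), if agent $1$ has no estimate, its view is the same as under $\omega^\circ$. Otherwise its view is the same as under the pattern in which the only firing is at agent $1$ in the last iteration. That pattern leaves agent $2$ without an estimate, as does $\omega^\circ$.
\end{proof}

Let $\Gamma$ be a finite set of \emph{letters} that contains a blank $\square$ and a halting letter $\top$. Let $\#\notin\Gamma$, and let $f:(\Gamma\cup\{\#\})\times\Gamma^2\to\Gamma$. For a nonempty word $x=x_0\cdots x_{m-1}$, put $x_{-1}=\#$ and define the word $F(x)$ of length $m-1$ by
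\begin{equation}
F(x)_i\triangleq f(x_{i-1},x_i,x_{i+1}).
\end{equation}
Call $x$ \emph{accepting} if $F^j(x)$ begins with $\top$ for some $0\le j<m$. The empty word is not accepting. By definition,
\begin{equation}
x_0\ne\top\ \Longrightarrow\ \bigl(x\text{ accepting}\iff F(x)\text{ accepting}\bigr).\label{eq:acc}
\end{equation}
Let $\tau_M$ be the least $j$ with $F^j(\square^{j+1})=\top$. The first letter of $F^j(x)$ depends only on $x_0,\dots,x_j$. Hence $\square^m$ is accepting exactly when $m>\tau_M$. We also put $\Phi(x)\triangleq F(x\square)$, which has the same length as $x$.

\begin{lemma}
\label{lem:ca}
From $M$ one can compute $\Gamma$ and $f$ such that:
\begin{enumerate}
\item[(i)] $\tau_M$ is finite exactly when $M$ halts, and it is at least the running time of $M$;
\item[(ii)] if $x$ begins with $\top$, so does $\Phi(x)$;
\item[(iii)] $M$ halts exactly when some $\Phi^j(\square^m)$ begins with $\top$. \QEDA
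\end{enumerate}
\end{lemma}
\begin{proof}
This is the usual simulation of a machine by a cellular automaton. Arrange that $M$ uses a one-sided tape, keeps a nonblank mark in its first cell, and returns there to halt. A letter records a tape symbol and, if the head is present, its state. The value $f(\#,\square,\cdot)$ creates the head in the first cell. After that, $f$ performs one move of $M$ at a time. A halted head in the first cell becomes $\top$, and $f(\#,\top,\cdot)=\top$. Under $\Phi$, a head that leaves the right end disappears, after which the word no longer changes.
\end{proof}

\subsection{The model}
Agents $1$ and $2$ have the action set
\begin{equation*}
\Gamma\cup\{\md{end},\md{go}_0,\md{go}_1,\md{fin}_0,\md{fin}_1\}.
\end{equation*}
A state consists of a \emph{mode} and a bit $b$. The bit is drawn afresh and uniformly at every transition. The initial mode is $\md{wait}$. The reward is $1$ in mode $\md{bonus}$ and $0$ elsewhere.

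Write $\bar k=3-k$, and fix a rational $\kappa\in(0,1]$. A transition marked $(*)$ takes place with probability $\kappa$, and otherwise leads to $\md{wait}$. Every choice of actions that is not listed leads to the absorbing mode $\md{fail}$.
\begin{itemize}
\item In $\md{turn}_k$, only the action of agent $k$ matters. The action $\md{go}_b$ leads to $\md{turn}_{\bar k}$ $(*)$. The action $\md{fin}_b$ leads to $\md{final}_{\bar k}$ $(*)$. A letter $y\ne\top$ leads to $\md{check}_k(\#,y)$.
\item In $\md{check}_k(y,y')$, if agent $k$ plays a letter $y''$ and agent $\bar k$ plays $f(y,y',y'')$, the next mode is $\md{check}_k(y',y'')$. If both play $\md{end}$, it is $\md{start}$.
\item The mode $\md{start}$ behaves like $\md{turn}_1$, but it leads to its own copy of the modes $\md{check}_1$. In $\md{start}$ and in that copy, the only letter that agent $1$ may play is $\square$.
\item In $\md{final}_k$, the action $\top$ of agent $k$ leads to $\md{bonus}$ $(*)$.
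\item In $\md{wait}$, the action $\md{end}$ of agent $1$ leads to $\md{start}$. Otherwise the mode is unchanged.
\item In $\md{bonus}$, the action $\md{go}_b$ of agent $1$ leaves the mode unchanged. Any other action leads to $\md{wait}$.
\end{itemize}
For Theorem \ref{thm:main} we take $\kappa=1$. For Theorem \ref{thm:fixed} we take $\kappa\le\varepsilon q^2/16$, and we make $\md{bonus}$ absorbing, so that it is the goal. A fully observed team plays $\md{end}$ in $\md{wait}$, $\md{fin}_b$ in $\md{start}$, $\top$ in $\md{final}_2$ and $\md{go}_b$ in $\md{bonus}$. Hence $J_{\rm full}=1$ in both versions.

\subsection{A policy for halting machines}
Let $\tau=\tau_M<\infty$. Divide time into periods with phases $u=0,\dots,\tau+1$. Even phases belong to agent $1$ and odd phases to agent $2$. To \emph{recite from phase $u$} means to play the $\tau+1-u$ letters of $F^u(\square^{\tau+1})$ in phases $u,\dots,\tau$.

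In each period, at each phase $u\le\tau$ of its own, an agent $k$ that is not yet reciting acts as follows. If $u<\tau$ and it has an estimate that shows $\md{start}$ or $\md{turn}_k$ with bit $b$, it plays $\md{go}_b$, or $\md{fin}_b$ if $u=\tau-1$. In all other cases it recites from phase $u$. In its partner's phases it plays $\square$ until it begins to recite. Both agents play $\md{end}$ in phase $\tau+1$. There is one exception: whenever the estimate of agent $1$ shows $\md{bonus}$ with bit $b$, it plays $\md{go}_b$. In case (a), an agent may take its estimate from its own sensor.

\begin{lemma}
\label{lem:honest}
This policy never reaches $\md{fail}$. Its value is at least the left side of \eqref{eq:main} in the first version of the model, and it is $1$ in the second. \QEDA
\end{lemma}
\begin{proof}
No failure is possible from $\md{wait}$ or $\md{bonus}$, and the mode $\md{start}$ can occur only in phase $0$. Consider a period that begins in $\md{start}$. The agents confirm in turn until one of three things happens.

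First, a starred transition may lead to $\md{wait}$. Second, the owner of a phase $u<\tau$ may have no estimate. It then recites $x=F^u(\square^{\tau+1})$, which does not begin with $\top$, by the minimality of $\tau$. In phase $u+1$ its partner sees a check mode or nothing, and so recites $F(x)$. The check succeeds and ends in phase $\tau+1$. Third, a final mode may be reached in phase $\tau$, and its owner then plays $F^\tau(\square^{\tau+1})=\top$. Thus no failure occurs, and every period begins in $\md{start}$, $\md{wait}$ or $\md{bonus}$.

In the first version, suppose that the sensors of agents $1$ and $2$ each fire in every step of three consecutive periods. The second of these periods then begins in $\md{start}$ or $\md{bonus}$, and the third is spent entirely in $\md{bonus}$. The probability of this event is the left side of \eqref{eq:main}. In the second version, every period after the first begins in $\md{start}$ until the goal is reached, and it succeeds with a fixed positive probability.
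\end{proof}

\subsection{Short attempts are risky}
A \emph{history} at time $n$ consists of everything that happened before step $n$, together with the mode at time $n$. It includes neither the current bit nor the current pattern. Let $\rho_d(h)$ be the probability, given the history $h$, that the mode is $\md{fail}$ after $d+1$ further transitions. An \emph{attempt of length $\tau\ge1$} is a run of $\tau+1$ consecutive steps whose first mode is $\md{start}$, whose last is a final mode, and whose other modes are turn modes.

\begin{lemma}
\label{lem:risk}
Fix a policy, and let $h_0,\dots,h_\tau$ be the histories along an attempt that has positive probability and length $\tau<\tau_M$. Then for some $d\in\{1,\dots,\tau\}$,
\begin{equation}
\rho_d(h_{\tau-d})\ge\kappa\,q^{d+1}/4.\label{eq:risk}
\end{equation}
\QEDA
\end{lemma}
\begin{proof}
Number the steps of the attempt $0,\dots,\tau$, and let $b_t$ and $\omega_t$ be their bits and patterns. The even steps are the \emph{turns} of agent $1$, and the odd steps are those of agent $2$.

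For $t<\tau$ and a possible pattern $\omega$, define the \emph{$(t,\omega)$-script} of agent $k$. It is the sequence of actions that the agent takes in steps $0,\dots,\tau$ if the history is $h_t$, step $t$ has bit $b_t$ and pattern $\omega$, and all later steps are blackouts. It does not depend on the states after step $t$.

Consider the first turn of agent $k$ at which its script is not a $\md{go}$ action. Put $V_k(t,\omega)=1$ if the action there is a $\md{fin}$ action, or if the maximal run of letters that starts there is an accepting word. Put $V_k(t,\omega)=0$ otherwise, and also if there is no such turn. These \emph{verdicts} have three immediate properties.
\begin{enumerate}
\item[(P1)] If $\omega$ and $\omega'$ give agent $k$ the same view in step $t$, then $V_k(t,\omega)=V_k(t,\omega')$.
\item[(P2)] $V_k(t,\omega^\circ)=V_k(t-1,\omega_{t-1})$ for $t\ge1$, since the two scripts coincide.
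\item[(P3)] $V_k(\tau-1,\omega_{\tau-1})=1$ for the agent whose turn is $\tau-1$, since it played a $\md{fin}$ action.
\end{enumerate}

\emph{Case 1: $V_1(t,\omega)\ne V_2(t,\omega)$ for some $t$ and $\omega$.} Let $d=\tau-t$, and let $t$ be a turn of agent $k$. Given $h_t$, consider the following event:
\begin{itemize}
\item step $t$ has bit $b_t$ and pattern $\omega$, and its transition takes place if it is starred;
\item steps $t+1,\dots,\tau$ are blackouts;
\item if the script of agent $\bar k$ names a bit in step $t+1$, the actual bit of that step is the other one.
\end{itemize}
This event has probability at least $\kappa q^{d+1}/4$, and on it the agents follow their scripts. We show that it forces a failure by the end of step $\tau$.

Suppose not. Both agents have played $\md{go}$ actions at all their turns before $t$. If agent $k$ plays a $\md{fin}$ action at $t$, then agent $\bar k$ must play $\top$ at $t+1$. Both verdicts are then $1$, which is excluded. If agent $k$ plays a $\md{go}$ action, then agent $\bar k$ must play a letter other than $\top$ at $t+1$, because any bit it names is wrong. The only remaining possibility is that agent $k$ plays such a letter at $t$.

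So some agent opens a check at a step $u\in\{t,t+1\}$. Let $x$ be the maximal run of letters in its script from step $u$, so that $x_0\ne\top$. If $u=\tau$, then $x$ has length one, the partner has played $\md{go}$ actions at all its turns, and both verdicts are $0$. If $u<\tau$, the rule of the check modes forces the partner to play a letter or $\md{end}$ at its turn $u+1$. It also forces the partner's maximal run of letters from that turn to be exactly $F(x)$. By \eqref{eq:acc} the verdicts are equal. This contradiction proves \eqref{eq:risk}.

\emph{Case 2: $V_1(t,\omega)=V_2(t,\omega)$ for all $t$ and $\omega$.} By Lemma \ref{lem:chain} and (P1), the common verdict does not depend on $\omega$. By (P2) it does not depend on $t$, and by (P3) it equals $1$. In particular, $V_1(0,\omega^\circ)=1$.

Given $h_0$, suppose that steps $0,\dots,\tau$ are blackouts, and that the bit of step $0$ differs from the one named there by agent $1$, if it names one. This event has probability at least $q^{\tau+1}/2$, and on it agent $1$ follows its $(0,\omega^\circ)$-script. To avoid failure, this script must begin with a letter, and its initial run of letters must be $\square^m$ with $m\le\tau+1\le\tau_M$. That word is not accepting, which contradicts $V_1(0,\omega^\circ)=1$. Hence \eqref{eq:risk} holds with $d=\tau$.
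\end{proof}

If the agents also observe rewards, define the scripts with zero rewards from step $t$ on. In the events above, the actions that determine the verdicts are taken before any reward is received, so the proof is unchanged.

\begin{lemma}
\label{lem:count}
Under any policy, let $N_d$ be the expected number, over all time, of attempts for which \eqref{eq:risk} holds with the given $d$. Then
\begin{equation}
N_d\le4(d+1)\,\kappa^{d-1}q^{-d-1}.
\end{equation}
\QEDA
\end{lemma}
\begin{proof}
Let $H_d$ be the set of histories $h$, at any time, whose mode is not $\md{fail}$ and which satisfy $\rho_d(h)\ge\kappa q^{d+1}/4$. The mode $\md{fail}$ is entered at most once, and at most $d+1$ times lie within $d+1$ transitions before that entry. Therefore $\sum_{h\in H_d}\Pr(h)\rho_d(h)\le d+1$, and
\begin{equation*}
\sum_{h\in H_d}\Pr(h)\le4(d+1)\kappa^{-1}q^{-d-1}.
\end{equation*}
An attempt that ends $d$ steps after $h$ needs $d$ starred transitions to take place. Given $h$, this has probability at most $\kappa^d$.
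\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
The lower bound is Lemma \ref{lem:honest}, and it is trivial if $\tau_M=\infty$. For the upper bound, fix a positive integer $L\le\tau_M$. Each entry into $\md{bonus}$ follows an attempt. Attempts are disjoint, so the first $N$ steps contain at most $N/L$ attempts of length at least $L$. By Lemmas \ref{lem:risk} and \ref{lem:count}, the expected number of shorter ones is at most a constant $Z$ that depends only on $L$ and $q$.

In a blackout, the action of agent $1$ is independent of the current bit. Each step in $\md{bonus}$ is therefore the last of its visit with conditional probability at least $q/2$. It follows that
\begin{equation*}
\mathbb E\sum_{n=0}^{N-1}r(s_n,a_n)\le\frac2q\left(\frac NL+Z\right).
\end{equation*}
Divide by $N$, let $N\to\infty$, and then let $L\to\tau_M$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
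\begin{proof}
Suppose that the claim fails for some $\varphi$. Whenever $M$ halts, its model then has $J^\star(T)\ge\frac12$ for some $T\le\varphi$. By \eqref{eq:main}, $\tau_M\le4\theta^{-\varphi}$. After replacing $\theta$ by a fixed smaller positive rational, this is a computable bound on the running time of every halting machine, which is impossible.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}
\begin{proof}
If $M$ halts, Lemma \ref{lem:honest} gives a finite-memory policy of value $1$. For any $M$, an attempt is followed by the goal with probability at most $\kappa$. Since $d+1\le2^d$ and $2\kappa/q\le\frac12$, the probability of reaching the goal through an attempt of length below $\tau_M$ is at most
\begin{equation*}
\kappa\sum_{d\ge1}N_d\le\frac4q\sum_{d\ge1}\left(\frac{2\kappa}{q}\right)^d\le\frac{16\kappa}{q^2}\le\varepsilon.
\end{equation*}
This covers every arrival by time $\tau_M$, and every arrival at all if $\tau_M=\infty$.
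\end{proof}

Finally, we verify the claim of Section \ref{sec:disc} that $J_\infty=1$ in the model of Theorem \ref{thm:main}. With agreement, use periods of three phases. If the common estimate in phase $0$ shows $\md{start}$ with bit $b$, agent $1$ plays $\md{fin}_b$, and agent $2$ plays $\top$ in phase $1$. Otherwise agent $2$ plays $f(\#,\square,\square)$ in phase $1$. All other actions in phases $0$ and $1$ are $\square$. Both agents play $\md{end}$ in phase $2$, and the exception for $\md{bonus}$ is as before. As in Lemma \ref{lem:honest}, this policy never fails and its value tends to $1$. The first part of Theorem \ref{thm:agree} then gives $J_\infty=1$.

\section{Proof of Theorem \ref{thm:agree}}
\subsection{Upper bound}
\begin{proof}
Fix a deterministic general policy. Let $w_n$ be the sequence of joint actions that would be played in steps $n,n+1,\dots$ if all steps after $n$ were blackouts. It is determined when the agents act in step $n$. If step $n+1$ is a blackout, then $w_{n+1}$ is $w_n$ with its first entry removed.

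For a finite sequence $v$ of joint actions, let $\nu_N(s,v)$ be the fraction of the steps $n<N$ at which $s_n=s$ and $w_n$ begins with $v$. We omit $v$ when it is empty. By the strong law for bounded martingale differences, almost surely, for all $s,s',a$ and $v$,
\begin{align*}
\nu_N(s',v)&\ge\theta^T\,\mathcal P(s'|s,a)\,\nu_N(s,av)-o(1),\\
\nu_N(s')&=\textstyle\sum_{s,a}\nu_N(s,a)\,\mathcal P(s'|s,a)+o(1).
\end{align*}
Moreover, $U(s_n)$ is a bounded supermartingale, so it converges almost surely. Fix a sample path with these properties. By a diagonal argument, choose a subsequence along which the average reward tends to its upper limit and every $\nu_N(s,v)$ tends to a limit $\nu(s,v)$. Then $\nu(s,v)=\sum_a\nu(s,va)$, and
\begin{equation}
\nu(s,av)>0,\ \mathcal P(s'|s,a)>0\ \Longrightarrow\ \nu(s',v)>0.\label{eq:prop}
\end{equation}

The numbers $\nu(s,a)$ form a stationary state-action distribution. The states in its support therefore split into classes $\mathcal X_i$ that are closed and irreducible under the actions of positive frequency. Let $s\in\mathcal X_i$ and $\nu(s,a)>0$. Extend $a$ to an infinite sequence all of whose prefixes $v$ satisfy $\nu(s,v)>0$. By \eqref{eq:prop}, every state-action pair that can occur when this sequence is played from $s$ has positive frequency. The sequence is thus $\mathcal X_i$-safe from $s$, and $a\in\mathcal A_{\mathcal X_i}(s)$.

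It follows that each $\mathcal X_i$ is a safe class, and that
\begin{equation*}
\sum_{s,a}\nu(s,a)\,r(s,a)\le\max_ig(\mathcal X_i)\le\lim_nU(s_n).
\end{equation*}
The last inequality holds because each $\mathcal X_i$ is visited infinitely often and $U\ge g$. The expected upper limit of the average reward is therefore at most $U(s_0)$. This bound passes to mixtures of policies, and Fatou's lemma gives $J\le J_\infty$.
\end{proof}

\subsection{Performance of Algorithm \ref{alg}}
\begin{proof}
Let $\Lambda\triangleq S\eta^{-S}$. Problem \eqref{eq:U} is a finite MDP with nonnegative total reward, so it has an optimal deterministic stationary rule \cite{Puterman}. We may assume that this rule stops almost surely, since $U=0$ on any closed class in which it never stops. From any state it then reaches a stopping state within $S-1$ transitions with probability at least $\eta^{S-1}$. It therefore uses at most $\Lambda$ steps on average, including the stopping step. With $p$ as in \eqref{eq:p}, Stage 1 meets a missing estimate with probability at most $p\Lambda$.

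In Stage 2 the state stays in $\mathcal X$, because the agents are always following a safe sequence. A communicating MDP has a solution $h$ of the Bellman equation \cite{Puterman}
\begin{equation*}
g(\mathcal X)+h(s)=\max_{a\in\mathcal A_{\mathcal X}(s)}\Big\{r(s,a)+\sum_{s'}\mathcal P(s'|s,a)h(s')\Big\}.
\end{equation*}
Under any action of this MDP, the expected value of $h$ increases by at most $1$. Every state of $\mathcal X$ can be reached from every other in expected time at most $\Lambda$. Hence $\max h-\min h\le\Lambda$.

In a step with an estimate, the algorithm attains the maximum above. In any other step it falls short by at most $1+\Lambda$. Summing over time shows that its average reward in Stage 2 is at least $g(\mathcal X)-p(1+\Lambda)$. Altogether $J\ge J_\infty-3p\Lambda$. Since $p\le e^{-K\alpha(T-D)}$, condition \eqref{eq:T} gives $3p\Lambda\le\varepsilon$.
\end{proof}

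\section{Proof of Theorem \ref{thm:gauss}}
\subsection{The model}
Take $\Gamma$, $f$ and $\Phi$ from Lemma \ref{lem:ca}. The \emph{windows} of a word $x\in\Gamma^m$ are the triples $(x_{i-1},x_i,x_{i+1})$, with $x_{-1}=\#$ and $x_m=\square$. There are three kinds of states.
\begin{itemize}
\item A \emph{plain} state carries a letter and displays it.
\item A \emph{sided} state carries a window and a side in $\{0,1\}$. On side $0$ it displays the middle letter of the window. On side $1$ it displays the value of $f$ at the window.
\item A \emph{neutral} state carries only a window.
\end{itemize}
A \emph{legal path} consists of $m\ge1$ blocks of $B$ states each, and has one of two forms. Form I is a run of plain states followed by a run of sided states, either of which may be empty, and the displayed letter is constant in each block. Form II is a nonempty run of neutral states followed by a nonempty run of sided states. In both forms all sided states have the same side. Where windows are present, they are constant within a block and overlap consistently between adjacent blocks. They begin with $\#$ exactly in the first block, and they end with $\square$ in the last block.

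Each state also records its position in its block, and whether the block is the first or the last. A plain state further records whether the letters so far are all $\square$, and whether the first letter was $\top$. Legality is then a condition on the first state, the last state and consecutive pairs of states. Discard the states that lie on no legal path. From a dummy initial state, let the process move to a uniformly chosen admissible successor, regardless of the actions, until it completes a legal path. It then enters an absorbing state. Every legal path has positive probability.

Agents $1$ and $2$ choose a bit in every step. The only reward is paid at the last state of the path. It is $1$ if the two bits agree, with two further requirements. The common bit must be $0$ if the path is entirely plain and displays $\square^m$. It must be $1$ if the path is entirely plain and begins with $\top$. A fully observed team always obtains the reward.

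The \emph{word} of a path is the displayed word in form I, and the word whose windows it carries in form II. The \emph{label} of the path is $1$ if some iterate of its word under $\Phi$ begins with $\top$, and it is $0$ otherwise. By Lemma \ref{lem:ca}(ii), $x$ and $\Phi(x)$ give the same label.

\begin{lemma}
\label{lem:paths}
Two legal paths of equal length that differ in fewer than $B$ positions have the same label. The plain paths that display $x$ and $\Phi(x)$ are joined by a sequence of legal paths in which consecutive paths differ in one position. \QEDA
\end{lemma}
\begin{proof}
Two such paths share a state in every block. If both have the same form, their words are equal. Otherwise the shared states are sided, and the path of form I displays $x$ or $\Phi(x)$, where $x$ is the word of the other path.

For the second statement, start from the plain path of $x$ and use the windows of $x$. Make the states sided with side $0$, from right to left. Make all but the last state neutral, from left to right. Switch the last state to side $1$. Make the others sided with side $1$, from right to left. Finally, make them all plain, from left to right.
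\end{proof}

\subsection{The beliefs}
Iterating \eqref{eq:adapt}--\eqref{eq:combine} shows that $\ln\mu_{k,T}$ equals, up to a multiple of the all-ones vector,
\begin{equation*}
Y_k\triangleq\sum_{t=1}^T\sum_{\ell=1}^K[C^t]_{\ell k}\,\xi_{\ell,T+1-t}.
\end{equation*}
The belief is thus equivalent to the projection of $Y_k$ orthogonal to that vector. In state $s$, the vectors $Y_k$ are jointly Gaussian with mean $Te_s$ and $\operatorname{Cov}(Y_j,Y_k)=v_{jk}I$, where
\begin{equation*}
v_{jk}\triangleq\sum_{t,\ell}[C^t]_{\ell j}[C^t]_{\ell k}=\frac TK+O(1).
\end{equation*}
Here we used that $C$ is primitive and doubly stochastic. Let $\rho\triangleq v_{12}/\sqrt{v_{11}v_{22}}$. We have $c_{12}=c_{21}=0$, so the Cauchy--Binet formula gives $v_{11}v_{22}-v_{12}^2\ge(c_{11}c_{22})^2$. Since $v_{kk}\le T$,
\begin{equation}
1-\rho^2\ge(c_{11}c_{22}/T)^2.\label{eq:rho}
\end{equation}

Consider the laws of the belief of agent $k$ under two distinct states. Their Bhattacharyya coefficient is $\beta_k=\exp(-T^2/(4v_{kk}))$. Their total variation distance is $1-\zeta_k$, where $\zeta_k=2Q(T/\sqrt{2v_{kk}})$ and $Q$ is the standard normal tail. Both $\beta_k$ and $\zeta_k$ equal $e^{-KT/4+o(T)}$.

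\subsection{Proof of Theorem \ref{thm:gauss}}
\begin{proof}
Let $\Delta_T$ be the gap between the two optimal returns. If each agent acts on the most likely state under its belief, the loss is at most $S(\beta_1+\beta_2)$. Hence $\Delta_T\le e^{-KT/4+o(T)}$ for every $M$.

Suppose that $M$ does not halt. By Lemma \ref{lem:ca}(iii), the agents obtain the reward whenever both play the label of the true path. At time $n$, let agent $k$ play the label of the legal path of length $n$ that maximizes the likelihood of its beliefs, if such paths exist. At most $(nS)^j$ paths are at distance $j$ from the true one, and each has a likelihood at least as large with probability at most $\beta_k^j$. By Lemma \ref{lem:paths}, the error probability is at most
\begin{equation*}
\min\Big\{1,\sum_{j\ge B}(nS\beta_k)^j\Big\}\le(2nS\beta_k)^B.
\end{equation*}
Summing with the weights $\gamma^n$ gives $\Delta_T\le e^{-BKT/4+o(T)}$, which proves the second assertion.

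Suppose that $M$ halts. Lemmas \ref{lem:ca}(iii) and \ref{lem:paths} give legal paths $z^0,\dots,z^R$ of a common length, not depending on $T$, such that $z^0$ requires the bit $0$, $z^R$ requires the bit $1$, and consecutive paths differ in one position. Fix a deterministic belief policy. Given the path $z^j$, let $\lambda_j$ be the probability of missing the reward, and let $P_j$ be the probability that the last bit of agent $2$ is $1$.

Given the path, the information of the two agents consists of independent Gaussian pairs with correlation $\rho$. Any function of the first agent's information and any function of the second's then have correlation at most $\rho$ \cite{Gebelein,Witsenhausen}. The probability that their bits differ is at least the variance of the difference of the bits. Therefore
\begin{equation*}
\lambda_j\ge(1-\rho^2)P_j(1-P_j).
\end{equation*}
We also have $P_{j+1}\le P_j+1-\zeta_2$.

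Assume that $\lambda_j<(1-\rho^2)\zeta_2/4$ for all $j$. Then every $P_j$ is below $\zeta_2/2$ or above $1-\zeta_2/2$. Since $P_0\le\lambda_0<\zeta_2/2$, induction gives $P_R<\zeta_2/2\le\frac12$. This contradicts $P_R\ge1-\lambda_R>\frac34$.

Hence $\Delta_T$ is at least a positive constant times $(1-\rho^2)\zeta_2$. By \eqref{eq:rho}, $\Delta_T>0$ for all $T$, and $\Delta_T=e^{-KT/4+o(T)}$. This proves the first assertion.
\end{proof}

\end{document}
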